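# Exponential lower bounds for tropical abstractions of neural network layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault et al. abstract a layer with $m$ inputs and $n$ neurons by a tropical polyhedron with $m+n+1$ generators. They gain precision by subdividing the inputs, at a cost exponential in $m$. We show that this cost is unavoidable. Take a random sparse layer with weights in $\{-1,0,1\}$ and $n=m^4$ neurons, and any system of tropical inequalities enclosing its graph, with auxiliary variables and arbitrary real coefficients. If the system has size $2^{o(m)}$, it is asymptotically as far from the best tropical abstraction as the interval box is. Reducing this distance by any fixed factor takes size $2^{\Theta(m)}$, which subdivision achieves. Yet the best tropical abstraction is a classical polytope with an extended formulation of polynomial size. We also obtain a ReLU network whose safety has a short classical polyhedral certificate but only exponentially large tropical ones.

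## 1 Introduction and related work

Verifying a neural network by abstract interpretation means enclosing the values of its neurons in sets that are easy to manipulate. Goubault, Palumby, Sankaranarayanan, Putot and Rustenholz [9] proposed to use tropical polyhedra, a domain from program analysis [2]. ReLU is tropically affine, so it is treated exactly. The difficulty moves to the classical linear maps.

The abstraction of a linear map in [9] starts from the best zone containing its graph. This zone has only $m+n+1$ tropical generators. Section 5 of [9] refines it by subdividing the inputs, and by adding inequalities indexed by subsets of neurons. Both refinements have exponential size when carried out in full.

**Example 1 (Running example).** Let $y_1=x_1-x_2$, $y_2=x_2-x_3$ and $y_3=x_3-x_1$, with $x\in[-1,1]^3$. The outputs sum to zero, so the graph satisfies the tropical inequality
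$$0\le\max(y_1,y_2,y_3).$$
So does its tropical convex hull, which is the best tropical abstraction. The best zone contains the point $(-1,-1,-1,-2,-2,-2)$ by [9, Theorem 2], and this point is at distance 2 from the hull. No point of the interval box is further away, since the origin lies on the graph.

Here one inequality removes the offending point. A large layer may call for exponentially many such inequalities. This alone proves little, because auxiliary variables can compress exponential families (Example 2). We ask whether *any* small system of tropical inequalities comes substantially closer to the best abstraction than intervals do. The answer is no, already for ternary weights, which [9] suggests as a promising case for the tropical approach.

**Contributions.** Section 2 defines size, error and our random layers. The results are the following.

- Section 3 shows that beating the interval box by any fixed factor takes size $2^{\Theta(m)}$ on layers of width $m^4$. It takes size $2^{m^{\Omega(1)}}$ at every width $m^\alpha$ with $\alpha>1$. This separates tropical from classical extended formulations exponentially. The bound also holds for projections of tropical Metzler spectrahedra.
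- Section 4 gives the general lower bound criterion behind these results. It allows cyclic dependencies and makes no assumption on the coefficients.
- Section 5 obtains the same $2^{\Theta(m)}$ bound for one fixed property of a network with two hidden layers. Thus tailoring the abstraction to the property does not help.

**Related work.** Allamigeon, Gaubert and Katz [3] bound the number of generators of a tropical polyhedron in terms of its inequalities, without auxiliary variables. Allamigeon, Gaubert and Skomra [4] characterize the projections of tropical Metzler spectrahedra. Our bound shows that such representations can be necessarily large, even when they are only approximate. Hertrich and Stargalla [11] prove exponential lower bounds on tropical circuits for polytopes with small extended formulations. Their circuits are acyclic and compute support functions exactly. We know of no earlier superpolynomial lower bound on tropical systems with auxiliary variables for a set that has a small classical extended formulation.

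Our proof uses Razborov's approximation method [16]. Pudlák [15] and Haken and Cook [10] proved lower bounds for acyclic monotone real circuits, and Nakayama and Maruoka [13] related the method to Boolean circuits with loops. Linear programs are known to be stronger than monotone circuits [14], exponentially so by the matching bound of [8]. These results do not directly cover tropical systems, which are both real-valued and cyclic. Such systems encode mean payoff games [1], and propagating bounds through them may take a number of rounds that their size does not bound. We therefore define all approximators at once, as a fixed point.

We use spread families as in Alweiss, Lovett, Wu and Zhang [5]. Sunflower lemmas under bounded independence were recently applied to monotone circuits by Sheshadri [17] and by Cavalar et al. [7]. Proposition 3 plays the same role here. The events it concerns need not be even pairwise independent, and we replace their indicators by signed functions.

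## 2 Preliminaries and notations

### 2.1 Tropical abstractions and their descriptions

Write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ and $[n]=\{1,\dots,n\}$. The tropical convex hull $\operatorname{tconv}(X)$ consists of the finite combinations $\max_i(\lambda_i+P_i)$, taken coordinatewise, with $P_i\in X$ and $\max_i\lambda_i=0$. With the convention $z_0=0$, a *tropical inequality* in $z_1,\dots,z_\nu$ has the form
$$\max_{0\le j\le\nu}(a_j+z_j)\le\max_{0\le j\le\nu}(b_j+z_j),\qquad a_j,b_j\in\mathbb R_{\max}.\tag{1}$$

**Definition 1.** An *extended description* of a set $\mathcal H$ is a finite system of tropical inequalities whose solution set over $\mathbb R_{\max}$ has $\mathcal H$ as a coordinate projection. Its *size* is the number of variables plus the number of inequalities.

Such a set is tropically convex. External and internal descriptions are special cases: in the latter, the $\lambda_i$ are the auxiliary variables. Intersections, embeddings and projections need no conversion in this format.

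For $f:[-1,1]^m\to\mathbb R^n$, let $\mathcal G_f=\{(x,f(x))\}$ be its graph. A set $\mathcal H\supseteq\mathcal G_f$ is a *sound abstraction*. The smallest tropically convex one is $\operatorname{tconv}(\mathcal G_f)$.

**Definition 2.** The *error* of a sound abstraction is
$$\operatorname{err}(\mathcal H)=\sup_{P\in\mathcal H}\ \inf_{Q\in\operatorname{tconv}(\mathcal G_f)}\|P-Q\|_\infty .$$

The error is measured from the hull. It does not count the loss inherent in tropical convexity.

**Example 2.** Consider the $\binom nm$ inequalities $0\le\max_{i\in T}y_i$, for $|T|=m$. Together they say that the $m$-th smallest $y_i$ is nonnegative. Take a sorting network, and replace each comparator by $u'\le\max(u,v)$, $v'\le u$, $v'\le v$. Requiring the $m$-th smallest output to be nonnegative gives an extended description of size $O(n^2)$.

### 2.2 From extended descriptions to atomic systems

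A *gate* is a continuous nondecreasing map $\Phi:\mathbb R_{\max}^2\to\mathbb R_{\max}$ such that $\Phi(u+\Delta,v+\Delta)=\Phi(u,v)+\Delta$ for all real $\Delta$. Examples are $\max(b+u,b'+v)$ and $(u+v)/2$.

**Definition 3.** An *atomic system* has variables $z_v\in\mathbb R_{\max}$, indexed by a finite set $V\ni0$. It consists of the equation $z_0=0$ and finitely many *atoms*
$$z_v\le\Phi(z_{v'},z_{v''}),$$
each with its own gate. The indices are arbitrary and may equal 0.

This generalizes the max-atoms of [6]. The following reduction is standard.

**Proposition 1.** *A set with an extended description of size $s\ge2$ is a projection of the solution set of an atomic system with at most $s^2$ variables.*

*Proof.* For each inequality (1), introduce $u_1,\dots,u_\nu$ with
$$u_1\le\max(b_0+z_0,b_1+z_1),\qquad u_j\le\max(u_{j-1},b_j+z_j)\quad(j\ge2).$$
Add $z_j\le u_\nu-a_j$ for every finite $a_j$. These atoms can be satisfied exactly when (1) holds. In total there are $1+\nu+(s-\nu)\nu\le s^2$ variables. ∎

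A tropical Metzler spectrahedron [4, Definition 15] is defined by inequalities (1) and inequalities $2F\le F'+F''$, where $F,F',F''$ are tropical affine forms. The latter can be written as $u'\le F'$, $u''\le F''$, $u\le(u'+u'')/2$ and $F\le u$. Projections of these spectrahedra therefore also have atomic systems, with polynomial overhead.

### 2.3 Random ternary layers

Fix $\alpha>1$, and put
$$n=\lceil m^\alpha\rceil,\qquad \mu=m^{\min(1,(\alpha-1)/3)},\qquad k=\lceil(\log_2\mu)/20\rceil .$$
Then $\mu\le m$ and $m/n\le\mu^{-3}$. For $\alpha\ge4$ we have $\mu=m$.

Let $W$ be an $n\times m$ matrix with independent rows $W_i$. Each row is uniform among the vectors of $\{-1,0,1\}^m$ with exactly $k$ nonzero entries. From now on, $f(x)=Wx$.

Asymptotic statements refer to $m\to\infty$, and "with high probability" means with probability $1-o(1)$ over $W$. Implied constants may depend on $\alpha$ and on the other fixed parameters.

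## 3 The cost of abstracting a linear map

### 3.1 Subdivision-based abstraction

The interval box $[-1,1]^m\times[-k,k]^n$ has error at most $k$, because $0\in\mathcal G_f$. Subdivision improves on it as follows.

**Proposition 2.** *Cut each input range into $N$ equal parts. Let $\mathcal H_N$ be the tropical convex hull of the best zones over the $N^m$ cells. Then $\mathcal H_N$ is sound, has at most $N^m(m+n+1)$ generators, and has error at most $k/N$.*

*Proof.* Each zone has $m+n+1$ generators [9, Theorem 2]. If its cell has centre $\xi$, they lie within distance $k/N$ of $(\xi,W\xi)\in\mathcal G_f$. Moving every generator to the corresponding point of $\mathcal G_f$ moves a tropical convex combination by at most $k/N$, into $\operatorname{tconv}(\mathcal G_f)$. ∎

### 3.2 A matching lower bound

**Theorem 1.** *Fix $\alpha>1$ and $0<\delta<1$. There is $c>0$ such that the following holds with high probability. Every sound abstraction $\mathcal H$ of $\mathcal G_f$ with an extended description of size at most $2^{c\mu}$ satisfies*
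$$\operatorname{err}(\mathcal H)\ge(1-\delta)k .$$
*The same holds for sound abstractions obtained by projecting an atomic system with at most $2^{2c\mu}$ variables.*

The proof is given in Section 4. In particular, the box and the best zone both have error $(1-o(1))k$.

**Corollary 1 (Optimality of subdivision).** *Fix $\alpha\ge4$ and $0<\rho<1$. With high probability, the least size of an extended description of a sound abstraction with error at most $\rho k$ is $2^{\Theta(m)}$. On the other hand, $\operatorname{tconv}(\mathcal G_f)$ itself is the projection of a classical polyhedron with $O(n^2)$ inequalities.*

*Proof.* Apply Theorem 1 with $1-\delta>\rho$, and Proposition 2 with $N=\lceil1/\rho\rceil$.

For the last claim we use [12, Proposition 1.1]. Give every point a zeroth coordinate equal to 0. Then $P\in\operatorname{tconv}(X)$ if and only if, for each coordinate $j\ge0$, some $Q\in X$ satisfies $Q_l-P_l\le Q_j-P_j$ for all $l\ge0$. For $X=\mathcal G_f$, each of these $m+n+1$ conditions is a linear system of size $O(n)$ in $P$ and its own copy of $Q$. ∎

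## 4 What small tropical systems can exclude

### 4.1 A general criterion

Consider an atomic system with $[n]\subseteq V$, where $z_1,\dots,z_n$ stand for the outputs. Fix a threshold $\tau\in\mathbb R$. The system *allows* a set $A\subseteq[n]$ if it has a solution with $z_i\le\tau$ for all $i\in A$.

A nonempty family $\mathcal F$ of sets is *$r$-spread* if every set $J$ is contained in at most $r^{-|J|}|\mathcal F|$ of its members.

**Theorem 2.** *Let $S$ and $T$ be random subsets of $[n]$. Let $w\ge2$ be an integer, and let $r\ge1$ and $p,\varepsilon>0$ with $rp\le1/2$. Assume that:*

1. *$\Pr[K\subseteq T]\le p^{|K|}$ for every $K\subseteq[n]$;*
2. *for every $r$-spread family of sets of size at most $w$, the probability that $S$ contains none of its members is at most $\varepsilon$.*

*If an atomic system with $|V|(n+1)^w\varepsilon<1$ allows every possible value of $S$, then it allows $T$ with probability at least*
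$$1-2rp-2|V|(rp)^{w/2}.$$

The proof is given in Appendix A.

### 4.2 Application to ternary layers

Fix $0<\delta<1$ and let $d=\lfloor\delta k/4\rfloor$. For $x\in\{-1,1\}^m$, put
$$S_x=\{i\in[n]:(Wx)_i\le-k+2d\}.$$
These are the neurons that $x$ brings close to their minimum.

**Proposition 3.** *There is $c_1\in(0,1/2)$ such that, with $t=\lfloor c_1\mu/k\rfloor$, the following holds with high probability. For every $\mu^{5/2}$-spread family $\mathcal F$ of sets of size at most $t/4$, and for uniform $x\in\{-1,1\}^m$,*
$$\Pr_x[S_x\text{ contains no member of }\mathcal F]\le\mu^{1-t/40}.$$

The proof is given in Appendix B.

Call $T\subseteq[n]$ *balanced* if $|T|=m$ and $\|\sum_{i\in T}W_i\|_1\le\delta km/2$. In Example 1, the set of all three neurons is balanced. For a balanced $T$, the mean of the outputs in $T$ is at least $-\delta k/2$ on $\mathcal G_f$. Hence
$$-\delta k/2\le\max_{i\in T}y_i\tag{2}$$
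holds on $\mathcal G_f$, and therefore on $\operatorname{tconv}(\mathcal G_f)$. This is the kind of inequality that [9, Theorem 5] adds for each subset of neurons. The next result shows that a small sound system implies almost none of them.

**Proposition 4.** *There is $c_2>0$ such that, with high probability:*

1. *all but an $o(1)$ fraction of the $m$-subsets of $[n]$ are balanced;*
2. *for any threshold, an atomic system with $|V|\le2^{c_2\mu}$ that allows every $S_x$ also allows all but an $o(1)$ fraction of the $m$-subsets, uniformly in the system.*

*In particular, every such system allows a balanced set.*

*Proof.* Fix $T$ of size $m$. The rows are independent and centred, so
$$\mathbb E\Big\|\sum_{i\in T}W_i\Big\|_1^2\le m\,\mathbb E\Big\|\sum_{i\in T}W_i\Big\|_2^2=m^2k .$$
Thus $T$ is unbalanced with probability at most $4/(\delta^2k)$. By Markov's inequality, with high probability the fraction of unbalanced sets is at most $k^{-1/2}$.

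For the second claim, fix $W$ as in Proposition 3. Choose a constant $\kappa\ge1$ with $n+1\le\mu^\kappa$. Apply Theorem 2 to $S=S_x$ and a uniform $m$-subset $T$, with
$$r=\mu^{5/2},\qquad p=m/n,\qquad w=\lfloor t/(100\kappa)\rfloor,\qquad \varepsilon=\mu^{1-t/40}.$$
Both assumptions hold, and $rp\le\mu^{-1/2}$. If $|V|\le\mu^{w/8}$, then for large $m$
$$|V|(n+1)^w\varepsilon\le\mu^{t/800+t/100+1-t/40}<1 .$$
The fraction of sets that are not allowed is then at most $2\mu^{-1/2}+2\mu^{-w/8}$. Finally, $w=\Theta(\mu/\log\mu)$, so $\mu^{w/8}\ge2^{c_2\mu}$ for some $c_2>0$. ∎

*Proof of Theorem 1.* Take $c=c_2/2$ and $\tau=-k+2d$. By Proposition 1, it suffices to treat atomic systems. A sound system allows every $S_x$, so it allows a balanced set $T$. Hence $\mathcal H$ has a point with $y_i\le-k+\delta k/2$ for all $i\in T$. By (2), this point is at distance at least $(1-\delta)k$ from $\operatorname{tconv}(\mathcal G_f)$. ∎

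## 5 Consequences for multi-layered neural networks

Theorem 1 asks one abstraction to be accurate everywhere. We now show that a single safety property can force the same cost.

Take $\alpha=4$, $\delta=1/4$ and $\beta=k-2d$, so that $7k/8\le\beta\le k$. The network has inputs $x\in[-1,1]^m$ and $\sigma\in[0,2k]^n$. Its first hidden layer copies $\sigma$ and computes $y=\operatorname{ReLU}(Wx+\beta\mathbf 1)$. Its output is
$$g(y,\sigma)=2k\sum_i\min(y_i,\sigma_i)+\|W^{\top}\sigma\|_1-\frac k2\sum_i\sigma_i .$$
A second hidden layer with $O(n)$ neurons suffices to compute $g$. Both hidden layers have ternary weights.

A *certificate* is a set of first-layer values $(y,\sigma)$ that contains all reachable ones, and on whose real points $g\ge0$. An analysis that passes an abstraction of the first layer to the remaining layers can prove $g\ge0$ only if this abstraction is a certificate. This is so even if it treats the remaining layers exactly.

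**Theorem 3.** *The network satisfies $g\ge0$, and has a certificate that is the projection of a classical polyhedron with $O(n)$ inequalities. With high probability, the least size of a tropical extended description of a certificate is $2^{\Theta(m)}$.*

*Proof.* Let $\mathcal C$ be the set of $(y,\sigma)\in[0,2k]^{2n}$ such that $y\ge W\xi+\frac k2\mathbf 1$ for some $\xi\in[-1,1]^m$. It contains all reachable values. On $\mathcal C$ we have $2k\min(y_i,\sigma_i)\ge y_i\sigma_i$, and so
$$g(y,\sigma)\ge\sigma^{\top}W\xi+\|W^{\top}\sigma\|_1\ge0 .$$
This is the classical certificate.

For a tropical one, take the constraints $(x,h)\in\mathcal H_3$, $y_i=\max(0,h_i+\beta)$ and $0\le\sigma_i\le2k$, and project on $(y,\sigma)$. The description has size $2^{O(m)}$ and covers all reachable values. Every point of $\mathcal H_3$ dominates one of its generators, so $W\xi-\frac k3\mathbf 1\le h\le k\mathbf 1$ for some cell centre $\xi$. Since $\beta-k/3\ge k/2$, the projection lies in $\mathcal C$.

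For the lower bound, let $\mathcal H$ contain the reachable values and have an extended description of size at most $2^{c_2m/3}$. Add the constraints $\sigma=0$ and apply Proposition 1. The resulting system allows every $S_x$ at threshold 0. By Proposition 4, there are a balanced $T$ and a point $(y,0)\in\mathcal H$ with $y_i\le0$ for $i\in T$.

The point $(\beta\mathbf 1,2k\mathbf 1_T)$ is reachable, with $x=0$. By tropical convexity, $\mathcal H$ contains
$$\max\big((y,0),\,-\beta+(\beta\mathbf 1,2k\mathbf 1_T)\big)=\big(\max(y,0),\,(2k-\beta)\mathbf 1_T\big).$$
At this real point all the minima in $g$ vanish. Therefore
$$g=(2k-\beta)\big(\|W^{\top}\mathbf 1_T\|_1-km/2\big)\le-3k^2m/8<0,$$
and $\mathcal H$ is not a certificate. ∎

## 6 Conclusion and future work

On the layers of width $m^4$ considered here, both ends of the construction of [9] are optimal for the error of Definition 2. The zone has asymptotically the least error among all descriptions of size $2^{o(m)}$. For any fixed gain in precision, subdivision has the least size up to the constant in the exponent.

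The results are asymptotic, and we have not optimized the constants. They concern tropically convex abstractions. They do not cover the octagon variant of [9] once its classical constraints $x^++x^-=0$, $y^++y^-=0$ are imposed, nor general tropical inequalities of higher degree. Two questions remain open: whether the bound $2^{\Omega(m)}$ holds at width $O(m)$, and how the constant in its exponent depends on the precision.

## A Proof of Theorem 2

Choose $M\ge\max(0,\tau)$ such that every possible value of $S$ is allowed by a solution whose coordinates are all at most $M$. Fix an integer $L\ge\max(1,|\tau|)$. It will tend to infinity at the end.

Let $\mathcal K$ be the family of subsets of $[n]$ of size at most $w$, so that $|\mathcal K|\le(n+1)^w$. A *table* is a map $a:\mathcal K\to[-L,M]$. The entry $a(K)$ is a proposed upper bound on a variable when the outputs in $K$ are at most $\tau$. For $A\subseteq[n]$, put
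$$a[A]=\min\{a(K):K\in\mathcal K,\ K\subseteq A\}.$$
A table is *closed* if, for all $K\in\mathcal K$ and $\gamma\in[-L,M]$,
$$\Pr\big[K\subseteq S\text{ and }a[S]>\gamma\big]\le\varepsilon\quad\Longrightarrow\quad a(K)\le\gamma .\tag{3}$$
Taking $\gamma=a(K')$ shows that a closed table satisfies $a(K)\le a(K')$ whenever $K'\subseteq K$.

**Lemma 1.** *Every table $b$ has a greatest closed table $b^*\le b$. The map $b\mapsto b^*$ is monotone, and $\Pr\big[b^*[S]\ne b[S]\big]\le|\mathcal K|\varepsilon$.*

*Proof.* The constant table $-L$ is closed. A pointwise supremum of closed tables is closed, because the premise of (3) for the supremum implies the premise for each of them. This gives existence and monotonicity.

For the estimate, start from $a=b$. Let $\Lambda$ consist of $-L$ and the values of $b$. While $a$ takes its values in $\Lambda$, a violation $(K,\gamma)$ of (3) remains a violation when $\gamma$ is rounded down to $\Lambda$. Repeatedly choose a violation with the smallest $\gamma\in\Lambda$, and set $a(K)=\gamma$.

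Such a step changes $a[S]$ with probability at most $\varepsilon$. It increases no entry, and it leaves the events $a[S]>\gamma'$ unchanged for $\gamma'<\gamma$. So it creates no violation below $\gamma$. The successive values of $\gamma$ are thus nondecreasing, and each entry is changed at most once. The final table is closed, so $a\le b^*\le b$, and the estimate follows. ∎

Call $K\in\mathcal K$ a *record* of $a$ if $a(K)<a(K')$ for every proper subset $K'$ of $K$. The minimum defining $a[A]$ is always attained at a record, namely at any minimizer that is minimal under inclusion.

**Lemma 2.** *A closed table has at most $r^\ell$ records of size $\ell$.*

*Proof.* Suppose that the family $\mathcal F$ of these records is larger. Write $\mathcal F_C=\{K\in\mathcal F:C\subseteq K\}$. Choose $C$ maximal under inclusion such that $|\mathcal F_C|>r^{\ell-|C|}$. Then $|C|<\ell$, and by maximality $\{K\setminus C:K\in\mathcal F_C\}$ is $r$-spread.

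Let $\gamma=\max_{K\in\mathcal F_C}a(K)$. These sets are records, so $\gamma<a(C)$. If $S$ contains both $C$ and some $K\setminus C$ with $K\in\mathcal F_C$, then $a[S]\le\gamma$. By assumption 2, the pair $(C,\gamma)$ violates (3). ∎

**The fixed point.** Define initial tables $\iota_v$ as follows. Let $\iota_0=0$. For $i\in[n]$, let $\iota_i(K)=\tau$ if $i\in K$, and $\iota_i(K)=M$ otherwise. For all other $v$, let $\iota_v=M$.

Given tables $(a_v)_{v\in V}$, define tables
$$b_v(K)=\max\Big(-L,\ \min\Big(\iota_v(K),\ \min_{\text{atoms}}\big[\tfrac1L+\Phi(a_{v'}(K),a_{v''}(K))\big]\Big)\Big).\tag{4}$$
The innermost minimum runs over the atoms $z_v\le\Phi(z_{v'},z_{v''})$ with left side $z_v$. It is $+\infty$ if there are none.

The map $(a_v)\mapsto(b_v^*)$ is monotone on the complete lattice $[-L,M]^{\mathcal K\times V}$. By Tarski's theorem [18], it has a fixed point. Fix one, so that $a_v=b_v^*$ for all $v$.

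**The tables preserve $z_0=0$.** Since $|V||\mathcal K|\varepsilon<1$, Lemma 1 gives a possible value $S$ with $a_v[S]=b_v[S]$ for all $v$. Let $z\le M$ be a solution that allows $S$. We claim that $z_v\le a_v[S]$ for all $v$.

Otherwise, $\Delta=\max_v(z_v-a_v[S])$ is a positive real number. Let $v$ attain it, and let $K\subseteq S$ attain $b_v[S]$. Then
$$b_v(K)=z_v-\Delta<z_v\le\iota_v(K).$$
For every $u\in V$ we have $a_u(K)\ge a_u[S]\ge z_u-\Delta$. By (4), some atom therefore satisfies
$$b_v(K)\ge\tfrac1L+\Phi(a_{v'}(K),a_{v''}(K))\ge\tfrac1L+\Phi(z_{v'},z_{v''})-\Delta\ge\tfrac1L+z_v-\Delta .$$
This contradiction proves the claim.

In particular, $a_0(\emptyset)\ge a_0[S]\ge0$. Since also $a_0\le b_0\le0$, we get $a_0(\emptyset)=0$.

**Most sets $T$ give approximate solutions.** Call $T$ *regular* if it contains no nonempty record of $a_0$, and no record of size greater than $w/2$ of any $a_v$. By Lemma 2 and assumption 1, $T$ fails to be regular with probability at most
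$$\sum_{\ell\ge1}(rp)^\ell+|V|\sum_{\ell>w/2}(rp)^\ell\le2rp+2|V|(rp)^{w/2}.$$

For a regular $T$, put $\zeta_v=a_v[T]$. Then $\zeta_0=a_0(\emptyset)=0$, and $\zeta_i\le b_i(\{i\})\le\tau$ for $i\in T$.

Consider an atom $z_v\le\Phi(z_{v'},z_{v''})$. The values $\zeta_{v'}$ and $\zeta_{v''}$ are attained at records in $T$ of size at most $w/2$. Their union $K$ belongs to $\mathcal K$. The tables are closed, so $a_{v'}(K)\le\zeta_{v'}$ and $a_{v''}(K)\le\zeta_{v''}$. Hence
$$\zeta_v\le b_v(K)\le\max\big(-L,\ \tfrac1L+\Phi(\zeta_{v'},\zeta_{v''})\big).\tag{5}$$

**Passing to the limit.** There are finitely many families of subsets of $[n]$, so the same family of regular sets occurs for infinitely many $L$. Fix $T$ in this family. Along a subsequence, the vectors $\zeta$ converge in the compact space $[-\infty,M]^V$. By (5) and the continuity of the gates, the limit satisfies every atom. It also satisfies $z_0=0$ and $z_i\le\tau$ for $i\in T$. Thus $T$ is allowed. ∎

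## B Proof of Proposition 3

For $U\subseteq[n]$, let $\Gamma(U)$ be the set of inputs on which some row in $U$ is nonzero. Write $\Gamma(i)$ for $\Gamma(\{i\})$. We start with a standard expansion estimate.

**Lemma 3.** *For a small enough constant $c_1\in(0,1/2)$, with high probability every $U$ of size at most $t=\lfloor c_1\mu/k\rfloor$ satisfies $|\Gamma(U)|\ge(k-d/20)|U|$.*

*Proof.* Fix $U$ of size $u\le t$, and reveal the positions of its $ku$ nonzero entries one at a time. Each repeats an earlier input with conditional probability at most $ku/(m-k)\le2c_1$. The probability of at least $du/20$ repetitions is therefore at most $2^{ku}(2c_1)^{du/20}$. By a union bound, the lemma fails with probability at most
$$\sum_{u=1}^{t}\big(n\,2^k(2c_1)^{d/20}\big)^u .$$
For large $m$ we have $n2^k\le m^{\alpha+1}$ and $d=\Omega(\log m)$. A small enough $c_1$ makes the bracket at most $1/m$. ∎

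The next lemma is the usual interpolation of low-degree polynomials on a Hamming ball.

**Lemma 4.** *There is a real function $\varphi$ on the subsets of $[k]$ such that:*

1. *$\varphi(B)=0$ for $|B|>d$, and $|\varphi|\le3^k$;*
2. *for uniform $B$, $\mathbb E[\varphi\chi]=\mathbb E[\chi]$ whenever $\chi$ depends on at most $d$ coordinates of $B$.*

*Proof.* Put
$$\varphi(B)=2^k\sum_{A\supseteq B,\ |A|\le d}(-1)^{|A\setminus B|}2^{-|A|}.$$
The first property holds because $\sum_{A\subseteq[k]}2^{-|A|}=(3/2)^k$. By linearity, it suffices to check the second for $\chi(B)=\mathbf 1[D\subseteq B]$ with $|D|\le d$. In that case,
$$\mathbb E[\varphi\chi]=\sum_{A\supseteq D,\ |A|\le d}2^{-|A|}\sum_{D\subseteq B\subseteq A}(-1)^{|A\setminus B|}=2^{-|D|}=\mathbb E[\chi].\qquad∎$$

**Reduction to a moment bound.** Fix $W$ satisfying Lemma 3. Identify each $\Gamma(i)$ with $[k]$, and define
$$\varphi_i(x)=\varphi(\{j\in\Gamma(i):W_{ij}x_j=1\}),\qquad \psi_i=\varphi_i-1,\qquad \psi_J=\prod_{i\in J}\psi_i .$$
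If $\varphi_i(x)\ne0$, then $i\in S_x$. Also $|\psi_i|\le4^k$. Conditioning on the inputs outside $\Gamma(i)$ gives
$$\mathbb E_x[\psi_i\chi]=0\quad\text{whenever $\chi$ depends on at most $d$ of the inputs in }\Gamma(i).\tag{6}$$

Let $r=\mu^{5/2}$, let $K$ be uniform in $\mathcal F$, and put $q_J=\Pr[J\subseteq K]\le r^{-|J|}$. Then
$$\mathbb E_K\prod_{i\in K}\varphi_i(x)=1+\sum_{1\le j\le t/4}Z_j(x),\qquad Z_j=\sum_{|J|=j}q_J\psi_J .$$
If $S_x$ contains no member of $\mathcal F$, the left side vanishes. In that case $|Z_j(x)|>2^{-j}$ for some $j$.

Fix $j$. Let $h$ be the largest even integer with $hj\le t$, and put $\ell=hj$. Then $t/2\le\ell\le t$. We bound
$$\mathbb E_xZ_j^h=\sum_{J_1,\dots,J_h}q_{J_1}\cdots q_{J_h}\ \mathbb E_x[\psi_{J_1}\cdots\psi_{J_h}],\tag{7}$$
where all the sets $J_s$ have size $j$.

**Nonzero terms have many repetitions.** Let $U=J_1\cup\dots\cup J_h$. Let $U_1$ be the set of neurons that belong to $J_s$ for exactly one index $s$. If the term is nonzero, then by (6) every $i\in U_1$ shares more than $d$ inputs with $U\setminus\{i\}$.

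An input used by $u\ge2$ neurons of $U$ contributes $u-1\ge u/2$ to $k|U|-|\Gamma(U)|$. Since $|U|\le t$, Lemma 3 gives
$$d|U_1|\le2\big(k|U|-|\Gamma(U)|\big)\le d|U|/10 .$$
Hence $\ell\ge2|U|-|U_1|\ge1.9|U|$. The number of repetitions therefore satisfies
$$R:=\sum_{s=1}^h\big|J_s\cap(J_1\cup\dots\cup J_{s-1})\big|=\ell-|U|\ge0.47\,\ell .\tag{8}$$

**Repetitions have small total weight.** For $|I|=i\le j$, we have
$$\sum_{J\supseteq I,\ |J|=j}q_J=\mathbb E_K\Big[\mathbf 1[I\subseteq K]\tbinom{|K|-i}{j-i}\Big]\le r^{-i}\mu^{j-i}.$$
So, for any set $A$ of size at most $t\le\mu$,
$$\sum_{|J|=j}q_J\,r^{|J\cap A|}\le\sum_{I\subseteq A,\ |I|\le j}r^{|I|}\sum_{J\supseteq I,\ |J|=j}q_J\le\sum_{i=0}^j\frac{\mu^i}{i!}\,\mu^{j-i}\le e\mu^j .$$
Summing successively over $J_h,J_{h-1},\dots,J_1$ yields
$$\sum_{J_1,\dots,J_h}q_{J_1}\cdots q_{J_h}\,r^{R}\le(e\mu^j)^h\le(e\mu)^\ell .\tag{9}$$

**Conclusion.** We have $4^k\le4\mu^{0.1}$ and $r^{0.47}=\mu^{1.175}$. Combining (7), (8) and (9) gives
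$$\mathbb E_xZ_j^h\le\big(4^k\,r^{-0.47}\,e\mu\big)^\ell\le\big(4e\,\mu^{-0.075}\big)^\ell .$$
By Markov's inequality, for large $m$,
$$\Pr_x\big[|Z_j|>2^{-j}\big]\le\big(8e\,\mu^{-0.075}\big)^\ell\le\mu^{-\ell/20}\le\mu^{-t/40}.$$
There are at most $\mu$ values of $j$, so a union bound proves the proposition. ∎
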